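# Nearly tight bounds on linear formulations of the Letchford–Sørensen relaxations on grid graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *extended formulation* describes a polyhedron as a projection of another one, and its *size* is its number of inequalities. Letchford and Sørensen gave $\mathcal O(n^4)$ and $\mathcal O(n^5)$ separation algorithms for strong relaxations of the Boolean quadric and cut polytopes of complete graphs, and asked about sparse graphs. We show that, on grids with $n$ nodes, sparsity saves at most a polylogarithmic factor in formulation size. A linear extended formulation that is at least as strong as their relaxation, for every objective, needs size $n^4/\mathrm{polylog}\,n$ for the Boolean quadric polytope of the square planar grid, and $n^5/\mathrm{polylog}\,n$ for the cut polytope of the two-layer square grid or the cubic grid. Both exponents are optimal. The bounds also apply to separation routines made of a fixed sequence of shortest-path computations, but they are not time bounds for arbitrary algorithms.

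*Keywords:* Max-cut problem; Zero–one quadratic programming; Extended formulations; Sparse graphs

## 1. Introduction

Linear programming approaches to zero–one quadratic programming and max-cut rest on valid inequalities for the *Boolean quadric* and *cut* polytopes [1–3]. Much of the theory concerns complete graphs, whereas many instances are sparse. Spin glass problems, for example, are posed on grids. They are already $\mathcal{NP}$-hard on grids with two layers [4].

For the *triangle* inequalities, sparsity can be fully exploited. If a graph has $n$ nodes and $\mathcal O(n)$ edges, then the bound given by all $\Theta(n^3)$ triangle inequalities can be obtained from a linear program with $\mathcal O(n^2)$ constraints [5,6].

Letchford and Sørensen [7] showed how to separate over much larger classes, which include the odd bicycle wheel and $(2p+1,2)$-circulant inequalities. Their algorithms take $\mathcal O(n^4)$ time for the Boolean quadric polytope and $\mathcal O(n^5)$ time for the cut polytope, and they can be turned into linear programs of the same sizes. They ended by asking whether the approach can be adapted to sparse graphs.

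In this paper, we show that the saving known for triangles has no counterpart for these relaxations. Consider any linear programming relaxation, with any number of auxiliary variables, whose bound is at least as good as theirs for every objective supported on a given graph. For zero–one quadratic programming on a square planar grid, it must have $n^4/\mathrm{polylog}\,n$ inequalities. For max-cut on a two-layer square grid or a cubic grid, it must have $n^5/\mathrm{polylog}\,n$. More generally, we obtain the exponent $d$ for relaxations based on clique inequalities with $d$ nodes, for each fixed $d\ge4$ (odd, in the case of max-cut).

The usual way to carry a lower bound over to a sparse graph is to find a large clique minor [8]. With $\mathcal O(n)$ edges, such a minor has $\mathcal O(\sqrt n)$ nodes, so for max-cut this route cannot give more than order $n^{5/2}$. We instead use the inequalities of the relaxation itself to cancel the missing edges among $n/\mathrm{polylog}\,n$ nodes. The argument draws on three existing ideas:

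1. Bounding formulation size by applying a signed test function to a nonnegative factorisation [9–11].
2. Deriving many nearly independent bits from few, by means of sets with small overlaps [12,13].
3. Encoding a cardinality constraint by a sorting network [14].

Section 2 reviews earlier work. Section 3 derives valid inequalities for certain sparse graphs, called windmills, and Section 4 shows that no small formulation implies them. Section 5 transfers the bound to grids and to separation routines. Section 6 concludes.

We write $[N]$ for $\{1,\dots,N\}$, and logarithms are natural. The integer $d\ge4$ is fixed, $k=\lfloor d/2\rfloor$, and implied constants may depend on $d$.

## 2. Literature review

We recall the polytopes in Section 2.1, the relaxations in Sections 2.2 and 2.3, results for sparse graphs in Section 2.4, and extended formulations in Section 2.5.

### 2.1. The polytopes and the covariance map

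Let $G=(V,E)$ be a graph. The polytope $\mathrm{BQP}(G)$ is the convex hull of the points $(x,y)\in\{0,1\}^{V\cup E}$ with $y_{ij}=x_ix_j$ for all $\{i,j\}\in E$. The polytope $\mathrm{CUT}(G)$ is the convex hull of the incidence vectors $z\in\{0,1\}^E$ of cuts.

Let $\nabla G$ be $G$ with a new node $0$ joined to all others. The *covariance map*, given by $z_{0i}=x_i$ and $z_{ij}=x_i+x_j-2y_{ij}$, is a linear bijection between $\mathrm{CUT}(\nabla G)$ and $\mathrm{BQP}(G)$ (see [3]).

For a polynomial $f(x)$ of degree at most two, let $\langle f\rangle$ be the affine function obtained by replacing $x_i^2$ with $x_i$ and $x_ix_j$ with $y_{ij}$. We say that $f$ *lives on* $G$ if $\langle f\rangle$ involves $y_{ij}$ only for edges of $G$.

### 2.2. Valid inequalities

Define
$$f_d(\xi_1,\dots,\xi_d)=\tfrac12\Big(\sum_i\xi_i-k\Big)\Big(\sum_i\xi_i-k-1\Big).$$
For each set $S$ of $d$ nodes, Padberg's *clique* inequality [1]
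$$\langle f_d(x_S)\rangle\ge0 \tag{1}$$
is valid for the Boolean quadric polytope of the complete graph. For odd $d$, the covariance map turns it into the *odd clique* inequality [2]
$$\sum_{\{i,j\}\subset S}z_{ij}\le k(k+1). \tag{2}$$

We use two relaxations for the complete graph on $V$:

- $R_d(V)$ is defined by the inequalities (1) and all valid inequalities for the Boolean quadric polytope that involve at most four nodes.
- For odd $d$, $P_d(V)$ is defined by the inequalities (2) and all valid inequalities for the cut polytope that involve at most five nodes.

Each has $\mathcal O(|V|^d)$ facets. The covariance map sends $P_d(V\cup\{0\})$ into $R_d(V)$. We write $R_d(G)$ and $P_d(G)$ for the projections that drop the variables of the non-edges of $G$.

### 2.3. The Letchford–Sørensen relaxations

The paper [7] constructs a linear system, called system III, with at most two odd left-hand side coefficients in each row. Its $\{0,\frac12\}$-cuts can therefore be separated by shortest paths [15]. Three relaxations result:

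- $\mathcal L_4(V)$ consists of the points $(x,y)$ satisfying system III and its $\{0,\frac12\}$-cuts. Separation takes $\mathcal O(n^4)$ time.
- $\mathcal L_{\rm cut}(V)$ consists of the points $z$ whose covariance image lies in $\mathcal L_4$, whichever node plays the role of $0$. Separation takes $\mathcal O(n^5)$ time.
- $\mathcal L_5(V)$ is the covariance image of $\mathcal L_{\rm cut}(V\cup\{0\})$.

Their projections are denoted by $\mathcal L_4(G)$, $\mathcal L_{\rm cut}(G)$ and $\mathcal L_5(G)$.

The polytope $\mathrm{CUT}(K_5)$ is described by the triangle inequalities and the switchings of (2) with $d=5$ [3]. The latter are the switched odd bicycle wheel inequalities with a rim of length three. Hence Theorems 1 and 2 and Section 3.3 of [7] give
$$\mathcal L_4(V)\subseteq R_4(V),\qquad \mathcal L_{\rm cut}(V)\subseteq P_5(V),\qquad \mathcal L_5(V)\subseteq R_5(V). \tag{3}$$

### 2.4. Sparse graphs

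Barahona [16] showed that the projection of the triangle relaxation onto $E$ is described by the bounds and the cycle inequalities. This projection has formulations with $\mathcal O(|V||E|)$ inequalities [5,6]. For planar graphs it equals $\mathrm{CUT}(G)$ [2].

Among the stronger cutting planes for sparse graphs, Cheng [17] separates subdivided bicycle wheels. Bonato et al. [18] add missing edges, separate, and then project the resulting inequalities. We know of no earlier lower bound of order greater than $n^{5/2}$ for $\mathcal L_{\rm cut}(G)$ or $P_5(G)$ on graphs with $\mathcal O(n)$ edges.

### 2.5. Extended formulations

An *extended formulation* of a polyhedron $Q$ is a system of linear equations and inequalities whose solution set projects onto $Q$. Its *size* is the number of inequalities. Yannakakis [9] related this size to nonnegative factorisations of slack matrices.

Chan et al. [10], Lee, Raghavendra and Steurer [11, Section 7], and Kothari, Meka and Raghavendra [19] bound such factorisations in terms of the Sherali–Adams hierarchy. The first two are the closest to our Section 4. They place a fixed function on arbitrary subsets of independent variables, which for our polytopes requires a dense graph. Braun, Pokutta and Zink [20] obtain a tight $\Omega(n^d)$ bound for linear programs handling all nonnegative functions of $d$ out of $n$ variables, again in a dense setting.

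We study the following quantities.

**Definition 1.** Let $\beta_d(G)$ be the least size of an extended formulation of any polyhedron $Q$ with $\mathrm{BQP}(G)\subseteq Q\subseteq R_d(G)$. For odd $d$, define $\gamma_d(G)$ in the same way, with $\mathrm{CUT}(G)\subseteq Q\subseteq P_d(G)$.

The second inclusion says exactly that $Q$ gives a bound at least as good as the relaxation, for every objective supported on $G$. Clearly, both quantities are $\mathcal O(n^d)$.

## 3. Valid inequalities for windmills

The *windmill* $W(b,N)$ consists of $N$ disjoint cliques of $b$ nodes each, called *blades*, and $b$ further nodes, called *hubs*, which are adjacent to all other nodes. No edge joins two different blades. In this section we take a clique inequality on nodes from $d$ different blades, and cancel all of its products.

### 3.1. Short forms

A *short form* is an affine function of at most three of the variables $x_i$, with integer coefficients and an integer constant term.

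**Lemma 1.** *For any short form $e$ and any node $i\in V$, the two inequalities $\langle e^2\pm x_ie\rangle\ge0$ hold on $R_d(V)$.*

**Proof.** At a zero–one point, $e$ is an integer, so $|x_ie|\le|e|\le e^2$. Thus the inequalities are valid, and they involve at most four nodes. □

### 3.2. A sorting gadget

Let $t=2m+1\ge3$, with $2t^2\le b$. Give each blade $v\in[N]$ a set $A_v$ of $t$ hubs, to be chosen later, and put
$$\ell_v=\sum_{w\in A_v}x_w-m.$$
Under a zero–one assignment to the hubs, call $v$ *active* if $\ell_v\in\{0,1\}$.

**Lemma 2.** *For each blade $v$, there are a node $\tau_v$ of that blade and a set $\mathcal E_v$ of short forms, in the variables of $A_v$ and of the blade, such that*
$$\sum_{e\in\mathcal E_v}e=\ell_v-x_{\tau_v}. \tag{4}$$
*Moreover, every zero–one assignment to $A_v$ has a zero–one extension to the blade with $\sum_{e\in\mathcal E_v}e^2\le t$, and with this sum equal to zero if $v$ is active.*

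**Proof.** Feed the variables of $A_v$ into the bubble sort network, which has $\binom t2$ comparators. For a comparator with input variables $u,u'$, take three new variables $w,w',r$ from the blade. Its outputs are $w$ and $w'$. Put the forms
$$u-w-r,\qquad u'+r-w'$$
into $\mathcal E_v$. They sum to $u+u'-w-w'$. The sum over all comparators therefore telescopes to $\sum_{w\in A_v}x_w-\sum_io_i$, where $o_1,\dots,o_t$ are the final outputs, largest first.

Add the forms $o_i-1$ for $i\le m$ and $o_i$ for $i\ge m+2$. Let $\tau_v$ be the node of $o_{m+1}$. This gives (4).

To extend an assignment, set $w=\min(u,u')$, $w'=\max(u,u')$ and $r=u-w$ at each comparator, and set unused variables to zero. The comparator forms vanish, and the other $t-1$ forms lie in $\{0,\pm1\}$. Since the outputs are sorted, these also vanish when $A_v$ contains $m$ or $m+1$ ones. □

Applying these extensions in all blades, we obtain a *canonical point* for every assignment $\sigma$ to the hubs.

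### 3.3. The inequalities

Let $\Omega$ be the family of all sets of $d$ blades. For $\omega\in\Omega$, define
$$F_\omega=f_d\big((x_{\tau_v})_{v\in\omega}\big)+\sum_{\substack{u,v\in\omega\\u<v}}\ \sum_{e\in\mathcal E_v}\big(e^2+x_{\tau_u}e\big). \tag{5}$$
Write $F_\omega(\sigma)$ for its value at the canonical point of $\sigma$, and put $\Lambda=2d^2t$.

**Proposition 1.** *The polynomial $F_\omega$ lives on $W(b,N)$, and $\langle F_\omega\rangle\ge0$ holds on $R_d(W(b,N))$. Moreover, $0\le F_\omega(\sigma)\le\Lambda$ for all $\sigma$. If all blades of $\omega$ are active, then $F_\omega(\sigma)=f_d((\ell_v)_{v\in\omega})$.*

**Proof.** The product $x_{\tau_u}x_{\tau_v}$ has coefficient $1$ in the first term of (5). By (4),
$$x_{\tau_u}x_{\tau_v}+\sum_{e\in\mathcal E_v}x_{\tau_u}e=x_{\tau_u}\ell_v,$$
and every product on the right involves a hub. Each $e^2$ involves only hubs and one blade. So $F_\omega$ lives on the windmill. Validity follows from (1) and Lemma 1.

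At a canonical point, Lemma 2 gives $F_\omega\le d^2+2t\binom d2\le\Lambda$. If all blades of $\omega$ are active, then all their forms vanish, and $x_{\tau_v}=\ell_v$ by (4). □

## 4. The lower bound for windmills

We now show that, for suitable sets $A_v$, auxiliary variables are of little help in enforcing the $\binom Nd$ inequalities $\langle F_\omega\rangle\ge0$. Unless stated otherwise, probabilities refer to a uniformly random assignment $\sigma$ to the hubs.

### 4.1. A test function

Call a random bit *$\rho$-fair* if its probability of being $1$ is within $\rho$ of $\frac12$.

**Lemma 3.** *There are a function $\varphi:\{0,1\}^d\to[-1,1]$ and constants $\rho\in(0,\frac14]$ and $\kappa>0$, depending only on $d$, with the following properties.*

*(a) If one coordinate of $\xi$ is $\rho$-fair and the others are fixed, then $\mathbb E\,\varphi(\xi)\ge0$.*

*(b) If the coordinates of $\xi$ are independent and $\rho$-fair, then $\mathbb E[\varphi(\xi)f_d(\xi)]\le-\kappa$.*

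**Proof.** Let $|\xi|$ be the number of ones in $\xi$. Put $\varphi_0(\xi)=(-1)^{k-|\xi|}$ if $|\xi|\le k$, and $\varphi_0(\xi)=0$ otherwise. The values of $\varphi_0$ at two adjacent vertices of the cube sum to $0$ or $1$. Also,
$$\sum_\xi\varphi_0(\xi)f_d(\xi)=(-1)^k\sum_{s=0}^{k-1}(-1)^s\binom ds\binom{k+1-s}2=-\binom{d-3}{k-1}<0,$$
because the sum over $s$ is the coefficient of $X^{k-1}$ in $(1-X)^d(1-X)^{-3}$.

Let $\varphi=(\varphi_0+\theta)/2$, with $\theta\in(0,1]$ so small that $\sum_\xi\varphi(\xi)f_d(\xi)<0$. For exactly fair bits, the expectation in (a) is strictly positive and that in (b) is strictly negative. Continuity gives $\rho$ and $\kappa$. □

For $\omega\in\Omega$, let $\varphi_\omega(\sigma)=\varphi((\ell_v)_{v\in\omega})$ if all blades of $\omega$ are active, and $\varphi_\omega(\sigma)=0$ otherwise. The next lemma says that a few hubs reveal little about an active blade.

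**Lemma 4.** *Fix the values of some hubs, at most $\rho t$ of which lie in $A_v$. Conditioned on these values and on $v$ being active, $\ell_v$ is a $\rho$-fair bit.*

**Proof.** Suppose that $a_0$ hubs of $A_v$ are fixed to $0$ and $a_1$ to $1$, and let $t'=t-a_0-a_1\ge t/2$. As $a_0,a_1\le m$, both values of $\ell_v$ are possible, and
$$\frac{\Pr(\ell_v=1)}{\Pr(\ell_v=0)}=\binom{t'}{m+1-a_1}\Big/\binom{t'}{m-a_1}=\frac{m+1-a_0}{m+1-a_1}.$$
Hence $\Pr(\ell_v=1\mid v\text{ active})=\frac12+\frac{a_1-a_0}{2(t'+1)}$, which is within $\rho$ of $\frac12$. □

**Lemma 5.** *There is a constant $c>0$, depending only on $d$, such that the following holds for large $t$. If each set $A_v$ with $v\in\omega$ meets the union of the other $d-1$ sets in at most $\rho t$ hubs, then $\mathbb E[\varphi_\omega F_\omega]\le-c\,t^{-d/2}$.*

**Proof.** Call a hub *shared* if it lies in at least two of the $d$ sets. Given the shared hubs, the variables $\ell_v$, $v\in\omega$, are independent. If we also condition on all $d$ blades being active, they remain independent, and they are $\rho$-fair by Lemma 4. Proposition 1 and Lemma 3(b) give
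$$\mathbb E[\varphi_\omega F_\omega]\le-\kappa\Pr(\text{all blades of }\omega\text{ are active}).$$

For a blade $v$, let $a_0$ and $a_1$ count the zeros and ones among its shared hubs. Then $\mathbb E(a_0-a_1)^2\le t$. By Chebyshev's inequality, with probability at least $\frac12$ we have $|a_0-a_1|\le\sqrt{2dt}$ for all $d$ blades. Fix such values of the shared hubs.

Blade $v$ is active if exactly $m-a_1$ of its $t'\ge t/2$ unshared hubs equal $1$. This number differs from $t'/2$ by $|a_0-a_1-1|/2=\mathcal O(\sqrt t)$. By the local de Moivre–Laplace theorem, the event has probability $\Omega(t^{-1/2})$. The $d$ events are independent, and the result follows. □

### 4.2. Choosing the sets of hubs

From now on, $t$ is the least odd integer with $2^t\ge4N$, so that $t=\Theta(\log N)$. Define
$$\varepsilon=\frac{c\,t^{-d/2}}{2\Lambda},\qquad p=\left\lceil\frac{2d\log N}{\varepsilon^2}\right\rceil,\qquad K=\left\lceil\frac{4dp}{\rho}\right\rceil,\qquad \eta=\frac{\rho}{2d}.$$
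Thus $1/\varepsilon=\mathcal O(t^{d/2+1})$ and $d\le K=\mathcal O(t^{d+3})$. We use the standard random construction of an expanding set system.

**Lemma 6.** *Using $\mathcal O(t^{d+4})$ hubs in total, one can choose the $t$-element sets $A_1,\dots,A_N$ so that*
$$\Big|\bigcup_{v\in J}A_v\Big|>(1-\eta)\,t\,|J|\qquad(J\subseteq[N],\ 1\le|J|\le K). \tag{6}$$

**Proof.** Take $t$ groups of $M=\lceil4^{1/\eta}K\rceil$ hubs. Let each $A_v$ contain one hub from each group, chosen uniformly and independently.

Fix $J$ with $|J|=j\le K$, and reveal its $tj$ choices in order. Each repeats an earlier choice with conditional probability at most $K/M\le4^{-1/\eta}$. If (6) fails, there are at least $\eta tj$ repeats. This has probability at most $2^{tj}4^{-tj}=2^{-tj}$. The total failure probability is therefore at most $\sum_{j\ge1}(N2^{-t})^j\le\frac13$. □

Fix such sets. Taking $J=\omega$ in (6), we get
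$$\Big|A_v\cap\bigcup_{u\in\omega\setminus\{v\}}A_u\Big|<\eta dt=\frac{\rho t}2\qquad(v\in\omega\in\Omega). \tag{7}$$
Lemma 5 now gives, for large $N$,
$$\mathbb E[\varphi_\omega F_\omega]\le-2\varepsilon\Lambda\qquad(\omega\in\Omega). \tag{8}$$

### 4.3. Counting inequalities

Let $g$ be a function from hub assignments to $[0,1]$. Say that $g$ *serves* $\omega$ if $\mathbb E[\varphi_\omega g]<-\varepsilon\,\mathbb Eg$. The key point is that a function of non-negligible mean serves very few sets.

**Lemma 7.** *If $g$ has mean $\alpha$ and serves $s$ members of $\Omega$, then $\alpha s\le K^d$.*

**Proof.** If $\alpha<N^{-d}$, then $\alpha s\le1$. So assume that $\alpha\ge N^{-d}$.

We select served sets $\omega_1,\omega_2,\dots$ greedily. Let $U_i$ be the union of the sets $A_v$ over all blades in $\omega_1,\dots,\omega_i$, with $U_0=\emptyset$. As $\omega_i$, take any served set containing a blade $v_i$ with $|A_{v_i}\cap U_{i-1}|\le\rho t/2$. Stop if there is none.

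Suppose that $p$ sets can be selected, and write $Y_i=\varphi_{\omega_i}$. Fix the hubs in $U_{i-1}$ and the hubs in $A_u$ for all $u\in\omega_i\setminus\{v_i\}$. By (7), this fixes at most $\rho t$ hubs of $A_{v_i}$. If one of the other blades of $\omega_i$ is inactive, then $Y_i=0$. Otherwise, Lemmas 4 and 3(a) show that $Y_i$ has nonnegative conditional mean. The hubs in $U_{i-1}$ determine $Y_1,\dots,Y_{i-1}$, so
$$\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}]\ge0.$$

Since $|Y_i|\le1$, convexity gives $e^{-\varepsilon Y_i}\le\cosh\varepsilon-Y_i\sinh\varepsilon$. As in the proof of Azuma's inequality, it follows that
$$\mathbb E\exp\Big(-\varepsilon\sum_{i=1}^pY_i\Big)\le(\cosh\varepsilon)^p\le e^{p\varepsilon^2/2}.$$
Under the probability measure with density $g/\alpha\le N^d$, each $Y_i$ has mean below $-\varepsilon$. Jensen's inequality gives
$$e^{p\varepsilon^2}<\mathbb E\Big[\frac g\alpha\exp\Big(-\varepsilon\sum_{i=1}^pY_i\Big)\Big]\le N^de^{p\varepsilon^2/2}.$$
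This contradicts the choice of $p$.

The selection therefore stops with a set $U$ of at most $dpt$ hubs. Every blade $v$ of every served set is then *heavy*, meaning that $|A_v\cap U|>\rho t/2$. If there were $K$ heavy blades, (6) would give
$$(1-\eta)tK<dpt+(1-\rho/2)tK.$$
As $\eta\le\rho/4$, this implies $K<4dp/\rho$, which is false. So there are fewer than $K$ heavy blades, and $\alpha s\le s\le K^d$. □

We can now prove the bound for windmills.

**Theorem 1.** *Let $d\ge4$ be fixed and let $a=d^2+4d$. For all sufficiently large $N$ and all $b\ge(\log N)^a$,*
$$\beta_d(W(b,N))\ge N^d/(\log N)^a.$$

**Proof.** For large $N$, the windmill has enough nodes for Lemmas 2 and 6. Let $Q$ be as in Definition 1, with an extended formulation of size $r$. For each $\sigma$, fix a solution of this formulation that projects onto the vertex of $\mathrm{BQP}(W(b,N))$ given by the canonical point. Let $g_j(\sigma)$ be the slack of the $j$th inequality at that solution, and let $g_0=1$.

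By Proposition 1, $\langle F_\omega\rangle\ge0$ is valid for $Q$. Farkas' lemma gives numbers $\lambda_j(\omega)\ge0$ such that
$$F_\omega(\sigma)=\sum_{j=0}^r\lambda_j(\omega)\,g_j(\sigma)\qquad\text{for all }\sigma.$$
Discard each $g_j$ that is identically zero, and scale the others to have maximum $1$. Put $\alpha_j=\mathbb Eg_j$. Since $F_\omega\le\Lambda$, we have both $\lambda_j(\omega)\le\Lambda$ and $\sum_j\lambda_j(\omega)\alpha_j\le\Lambda$.

Now $\mathbb E[\varphi_\omega g_j]$ is always at least $-\alpha_j$, and it is at least $-\varepsilon\alpha_j$ unless $g_j$ serves $\omega$. So (8) yields
$$-2\varepsilon\Lambda\ \ge\ \sum_j\lambda_j(\omega)\,\mathbb E[\varphi_\omega g_j]\ \ge\ -\varepsilon\Lambda-\Lambda\sum_{j:\ g_j\text{ serves }\omega}\alpha_j.$$
The last sum is therefore at least $\varepsilon$. Summing over $\omega$ and applying Lemma 7, we obtain
$$\varepsilon\binom Nd\le(r+1)K^d.$$
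Finally, $K^d/\varepsilon=\mathcal O(t^{d^2+3d+d/2+1})$, and this exponent is smaller than $a$. □

## 5. From windmills to grids (and to separation)

We give two reductions in Section 5.1, apply them to grids in Section 5.2, and return to the algorithms of [7] in Section 5.3.

### 5.1. Two reductions

Both reductions adapt the familiar argument for minors (see, e.g., [8]) to Definition 1. The first also allows branch sets to be held together by short forms.

**Lemma 8.** *Let $G=(V,E)$ and $H$ be graphs. Let $\mathcal E$ be a set of short forms whose squares live on $G$, and let $B_u\subseteq V$, for $u\in V(H)$, be disjoint nonempty sets. Suppose that:*

*(i) if $i,i'\in B_u$, then $x_i-x_{i'}$ is a linear combination of forms in $\mathcal E$;*

*(ii) for each edge $\{u,v\}$ of $H$, some edge of $G$ joins $B_u$ to $B_v$;*

*(iii) for each $\xi\in\{0,1\}^{V(H)}$, some $x\in\{0,1\}^V$ makes all forms in $\mathcal E$ vanish and equals $\xi_u$ on each $B_u$.*

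*Then $\beta_d(G)\ge\beta_d(H)$. In particular, this holds when $H$ is a minor of $G$.*

**Proof.** Let $\mathrm{BQP}(G)\subseteq Q\subseteq R_d(G)$. Add the equations $\langle e^2\rangle=0$ for $e\in\mathcal E$. Choose one representative node in each $B_u$, and one edge as in (ii) for each edge of $H$. Project onto their variables to obtain $Q'$. Neither step increases the size, and $\mathrm{BQP}(H)\subseteq Q'$ by (iii).

A point of $Q'$ extends to a point of $R_d(V)$ satisfying the added equations. By Lemma 1, this point has $\langle x_je\rangle=0$ for all $j\in V$ and $e\in\mathcal E$. By (i), $y_{ji}=y_{ji'}$ whenever $i,i'\in B_u$ and $j\notin B_u$. Thus the variable of each chosen edge equals that of the corresponding pair of representatives. The restriction of the point to the representatives lies in $R_d(V(H))$, so $Q'\subseteq R_d(H)$.

For a minor, let the $B_u$ be the branch sets, and take the forms $x_i-x_{i'}$ for the edges inside them. □

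**Lemma 9.** *If $d$ is odd and $\nabla H$ is a minor of $G=(V,E)$, then $\gamma_d(G)\ge\beta_d(H)$.*

**Proof.** Let $\mathrm{CUT}(G)\subseteq Q\subseteq P_d(G)$. Set $z_e=0$ on all edges inside branch sets, and project onto one edge for each edge of $\nabla H$. The result $Q'$ contains $\mathrm{CUT}(\nabla H)$.

A point of $Q'$ extends to a point of $P_d(V)$ satisfying the added equations. By the triangle inequalities, the extension is constant on the pairs joining any two given branch sets. Restricting it to one node from each branch set shows that $Q'\subseteq P_d(\nabla H)$. The covariance image of $Q'$ therefore lies between $\mathrm{BQP}(H)$ and $R_d(H)$. □

### 5.2. Grids

The *crossbar* $X(L_1,L_2)$ has a *row node* and a *column node* in each cell of an $L_1\times L_2$ array. The two nodes of a cell are adjacent. So are the row nodes of consecutive cells in a row, and the column nodes of consecutive cells in a column. Thus the crossbar is a subgraph of the $L_1\times L_2\times2$ grid.

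**Lemma 10.** *Let $L_1,L_2\ge2b$ and $N_0=\lfloor L_1/2b\rfloor\lfloor L_2/2b\rfloor$. Then $W(b,N_0)$ is a minor of $X(L_1,L_2)$. For $L_3\ge2$, the windmill $W(b,N_0\lfloor L_3/2\rfloor)$ is a minor of the $L_1\times L_2\times L_3$ grid.*

**Proof.** Discard surplus rows and columns, and cut the array into $N_0$ blocks of size $2b\times2b$. In cell $(i,j)$ of a block, label the row node $i$ and the column node $j$.

For $i\le b$, all nodes labelled $i$ form the branch set of hub $i$. For $i>b$, the nodes labelled $i$ within one block form the branch set of a node in the blade of that block. Each branch set consists of rows and columns that are joined wherever they cross, so it is connected. Labels $i$ and $j$ are adjacent in cell $(i,j)$ of every block. This proves the first claim.

For the second, repeat the construction in layers $1$ and $2$, in layers $3$ and $4$, and so on. Both nodes of cell $(i,i)$ have label $i$. Hence the branch sets of hub $i$ in successive pairs of layers are adjacent, and can be merged. □

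To pass to the plane, we use a linear version of Lichtenstein's crossover gadget [21].

**Lemma 11.** *If $G$ is the $5L_1\times5L_2$ planar grid, then $\beta_d(G)\ge\beta_d(X(L_1,L_2))$.*

**Proof.** Cut $G$ into $5\times5$ tiles, one for each cell, and mark each tile as follows:
$$\begin{matrix}
w&w&w&w&u'\\
u&r_{11}&r_{11}&r_{01}&u'\\
u&r_{10}&s&r_{01}&u'\\
u&r_{10}&r_{00}&r_{00}&u'\\
u&w'&w'&w'&w'
\end{matrix}$$
Within each tile, contract the nodes carrying the same symbol. This gives a minor $G'$ of $G$. Using the symbols as variable names, take the following forms for each tile:
$$\begin{aligned}
e_1&=u-r_{10}-r_{11},& e_2&=s-r_{10}-r_{11},\\
e_3&=1-s-r_{00}-r_{01},& e_4&=1-u'-r_{00}-r_{01},\\
e_5&=w-r_{01}-r_{11},& e_6&=1-w'-r_{00}-r_{10}.
\end{aligned}$$
The three nodes of each form are pairwise adjacent in $G'$, so its square lives on $G'$.

We apply Lemma 8 to $G'$, representing the row node of a cell by $\{u,u'\}$ and its column node by $\{w,w'\}$. Condition (i) holds because
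$$u-u'=e_1-e_2-e_3+e_4,\qquad w-w'=e_5+e_6-e_2-e_3.$$
For (ii), note that $u$ is adjacent to $w$, that $u'$ is adjacent to the node $u$ of the tile to the right, and that $w'$ is adjacent to the node $w$ of the tile below. For (iii), given bits $i$ and $j$, set $u=u'=s=i$, $w=w'=j$ and $r_{ij}=1$, and set the other three $r$ variables to zero. □

We are now in a position to prove the main result.

**Theorem 2.** *For each fixed $d\ge4$, there is a constant $C$ such that the following hold for all sufficiently large $n$, provided that $L_1,L_2\ge(\log n)^C$.*

*(a) If $G$ is an $L_1\times L_2$ planar grid with $n$ nodes, then $\beta_d(G)\ge n^d/(\log n)^C$.*

*(b) If $d$ is odd and $G$ is an $L_1\times L_2\times L_3$ grid with $n$ nodes and $L_3\ge2$, then $\gamma_d(G)\ge n^d/(\log n)^C$.*

**Proof.** With $a$ as in Theorem 1, put $C=(2d+1)a+1$ and $b=\lceil(\log n)^a\rceil+1$. For large $n$, we have $L_1,L_2\ge10b$.

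In case (a), Lemmas 8, 10 and 11 give $\beta_d(G)\ge\beta_d(W(b,N))$, where $N=\lfloor L_1/10b\rfloor\lfloor L_2/10b\rfloor$.

In case (b), let $N=\lfloor L_1/2b\rfloor\lfloor L_2/2b\rfloor\lfloor L_3/2\rfloor$. Since $\nabla W(b-1,N)$ is a subgraph of $W(b,N)$, Lemmas 9 and 10 give $\gamma_d(G)\ge\beta_d(W(b-1,N))$.

In both cases $n/(400b^2)\le N\le n$, so $b-1\ge(\log N)^a$. Theorem 1 gives the lower bound
$$\frac{n^d}{(400b^2)^d(\log n)^a},$$
which is at least $n^d/(\log n)^C$ for large $n$. □

Each restriction has a reason. For the triangle relaxation, size $\mathcal O(n^2)$ suffices on all these grids. For $L_3=1$, the cut polytope itself has a formulation of that size. Some condition on the width is also needed, since dynamic programming gives exact formulations of size $n^{1+o(1)}$ when the cross-section has $o(\log n)$ nodes.

### 5.3. Consequences for separation

The following model contains the algorithms of [7], viewed as tests of whether a violated cut exists.

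**Definition 2.** A *scheme* is a fixed sequence of feasible linear programs
$$\nu_i=\min\{c_i^T\lambda:\ M_i\lambda=b_i,\ \lambda\ge0\}\qquad(i=1,\dots,h).$$
The data $M_i$ and $b_i$ do not depend on the input point. Each entry of $c_i$ is an affine function of the input point plus a fixed nonnegative combination of $\nu_1,\dots,\nu_{i-1}$. The scheme *accepts* the point if all the programs are bounded and $\nu_h\ge0$. Its *size* is the total number of variables.

For instance, a minimum of $s$ quantities has size $s$, and so does a shortest-path problem with $s$ arcs. Path lengths found at one stage may be used as arc lengths later on. The next result is the classical duality argument of Martin [22], applied repeatedly.

**Proposition 2.** *The set of points accepted by a scheme of size $s$ has an extended formulation of size $s+1$.*

**Proof.** Introduce dual vectors $\pi_i$. Let $\hat c_i$ be $c_i$ with each $\nu_j$ replaced by $b_j^T\pi_j$. Impose $M_i^T\pi_i\le\hat c_i$ for all $i$, and $b_h^T\pi_h\ge0$. For an accepted point, optimal dual solutions satisfy this system.

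Conversely, take any solution. By induction on $i$, we have $\hat c_i\le c_i$, so weak duality shows that program $i$ is bounded and $\nu_i\ge b_i^T\pi_i$. Hence the point is accepted. □

**Corollary 1.** *Let $G$ be as in Theorem 2(a) and let $\mathcal L=\mathcal L_d(G)$ with $d\in\{4,5\}$, or let $G$ be as in Theorem 2(b) and let $\mathcal L=\mathcal L_{\rm cut}(G)$ with $d=5$. Let $\Pi$ be $\mathrm{BQP}(G)$ or $\mathrm{CUT}(G)$, respectively. Then:*

*(a) $\mathcal L$ has an extended formulation of size $\mathcal O(n^d)$;*

*(b) every extended formulation of a polyhedron between $\Pi$ and $\mathcal L$ has size at least $n^d/(\log n)^C$;*

*(c) every scheme that accepts all points of $\Pi$, and no point outside $\mathcal L$, has size at least $n^d/(\log n)^C-1$.*

**Proof.** By Proposition 4 and Theorem 4 of [7], membership in $\mathcal L_4(V)$ can be tested as follows. First, take minima of the $\mathcal O(n^4)$ slacks of system III to obtain $\mathcal O(n^3)$ arc lengths. Next, solve $\mathcal O(n)$ shortest-path problems on these arcs. Finally, accept if all slacks are nonnegative and all path lengths are at least $1$.

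This is a scheme of size $\mathcal O(n^4)$. Repeating it for each choice of node $0$ gives schemes of size $\mathcal O(n^5)$ for $\mathcal L_{\rm cut}(V)$ and $\mathcal L_5(V)$. Proposition 2 and projection give (a). Part (b) follows from (3) and Theorem 2, and (c) follows from (b) and Proposition 2. □

## 6. Conclusion

On graphs with $\mathcal O(n)$ edges, the triangle relaxation can be made smaller by a factor of order $n$ with no loss of strength. We have shown that this stops at the very next inequalities, those on four nodes for the Boolean quadric polytope and on five nodes for the cut polytope. On the grids of Theorem 2, the exponents $4$ and $5$ of Letchford and Sørensen are optimal for linear formulations and for schemes. A sparse adaptation with a smaller exponent must therefore give a weaker bound for some objective, or fall outside Definition 2.

Both possibilities remain of interest. Our results do not restrict routines that look only for wheels or circulants present in the graph, nor routines that prune their search according to the input. They also leave room for algebraic methods. For example, Alman and Vassilevska Williams [23] find maximum-weight five-node cliques in $\mathcal O(n^{5-\epsilon})$ time, for some $\epsilon>0$, when the weights are polynomially bounded integers.

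Two questions are left open. The constant $C$ is large, so the bounds are asymptotic, and it would be good to know how much of the polylogarithmic factor is real. It would also be useful to know whether semidefinite formulations can exploit the sparsity of grids where linear ones cannot.
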